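# Queueing bounds from the two-state fit of a Batch Markov modulated Poisson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-state Batch Markov modulated Poisson process (BMMPP) with maximum batch size $K$ can be fitted by matching $2(K+1)$ moments and then used to predict queue lengths. This paper asks in which direction the prediction errs when the true process has more states. If the modulating chain is reversible and the batch sizes are i.i.d., the fit always exists, and it never overestimates the geometric rate of the queue length tail. More precisely, at every load the true $BMMPP/M/1$ queue satisfies $P(Z\ge n)\ge A\hat\sigma^n$ for all $n$, where $\hat\sigma$ is the rate predicted by the fit and $A>0$ is explicit and independent of the number of states. The exact range of rates compatible with the moments is found, with and without reversibility, and the direction of the error is shown to characterize reversible chains. State-dependent batch sizes and fits of higher order are also treated.

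**Keywords:** Batch Markov modulated Poisson process, moments matching method, reversibility, Rayleigh–Ritz method, $BMAP/M/1$ queueing system.

## 1. Introduction

In this work we study the error made when a two-state BMMPP is fitted to a process with more states. Yera et al. (2019), building on Bodrog et al. (2008), proved that the two-state process with distinct event rates is determined by $2(K+1)$ moments. They matched these moments to an Ethernet trace and computed the queue length distribution at departures in the fitted $BMMPP/M/1$ queue. They also pointed out that the true order is unknown in practice, and that their fit falls short of the observed autocorrelations at lags two and three. It is then natural to ask whether the error has a sign. Does the fitted queue bound the true one?

For renewal input, moments do give sharp bounds; see Eckberg (1977), Whitt (1984) and Chen and Whitt (2020). The closest precedent is the work of Whitt on mixtures of exponential distributions, where the extremal laws are mixtures of two exponentials. For correlated input, Andersen and Nielsen (2002) showed that processes with the same second-order descriptors can produce very different queues. Exponential lower bounds for Markov modulated queues are known (Liu et al., 1997; Ciucu et al., 2016), but they are computed from the complete model. León and Perron (2004) bound the large deviations of a reversible chain by those of a two-state chain. Their bound is an upper one, and it requires the spectral gap and the range of the observed function. To our knowledge, no comparison between a modulated queue and its moments fit has been proved.

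The contribution of this paper has two parts. First, we show that the two-state fit of a reversible process is a Rayleigh–Ritz projection, and we deduce a lower bound on the whole queue length tail which is uniform in the order (Theorem 1). The uniformity matters, because the constant in front of a geometric tail can be exponentially small in the number of multiplexed sources (Choudhury et al., 1996). Second, we determine how far this result extends. For general state-dependent batches it holds to first order in heavy traffic, but it can fail at a given load (Theorem 2 and Example 1). Matching more joint moments restores the inequality between rates, for fits of any order (Theorem 3). The rate in the bound cannot be improved, and reversibility cannot be dropped (Theorems 4 and 5).

Two of the tools are classical. One is the link between moments and Ritz values of a symmetric matrix (Golub and Meurant, 2010), which Noé and Nüske (2013) apply to the relaxation times of reversible processes. The other is the exponential change of measure for Markov additive processes (Asmussen, 2003).

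Section 2 describes the process and the queue. Section 3 proves the bounds. Section 4 discusses their sharpness and gives a numerical illustration, and Section 5 concludes.

## 2. Description of the stationary $BMMPP_m(K)$

Let $J(t)$ be an irreducible Markov process on $\{1,\dots,m\}$ with generator $Q=(q_{ij})$ and stationary vector $\pi$. While $J(t)=i$, batches of size $k\in\{1,\dots,K\}$ occur at rate $\lambda_k(i)\ge0$. Write
$$\lambda=\sum_k\lambda_k,\quad D_k=\operatorname{diag}(\lambda_k),\quad D=\operatorname{diag}(\lambda),\quad D_0=Q-D,\quad D(z)=D_0+\sum_{k=1}^K z^kD_k .$$
We assume throughout that the vector $\lambda$ is not constant. The vector of ones is $e$, and products and functions of vectors are taken entrywise. We use the inner product $\langle f,g\rangle=\sum_i\pi_if_ig_i$ and its norm.

The process is *reversible* if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$. In that case $D(z)$ is self-adjoint and
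$$\mathcal E(f,g):=-\langle f,Qg\rangle=\tfrac12\sum_{i\neq j}\pi_iq_{ij}(f_i-f_j)(g_i-g_j).$$
Two-state chains and birth–death chains are reversible, and so are superpositions of independent reversible sources. This covers the superpositions of two-state sources used for long-range dependent traffic by Andersen and Nielsen (1998).

We say that the batches are *affine* if $\lambda_k=p_k\lambda+r_ke$ for some real constants $p_k,r_k$. Then $\sum_kp_k=1$, and we put $G(z)=\sum_kp_kz^k$. The case $r_1=\dots=r_K=0$ is that of i.i.d. batches, and it includes $K=1$. The batches are also affine in a superposition of two-state sources which share their vectors $\lambda_k$ and have arbitrary switching rates.

### 2.1. Performance measures regarding the inter-event times and batch sizes

Let $(T_n,B_n)$ be the stationary sequence of inter-event times and batch sizes, where $B_n$ ends the interval $T_n$. Let $\mu_j=E[T^j]$, let $CV$ be the coefficient of variation of $T$, and let $\rho_T(l)$ be its autocorrelation function. Put $\lambda^\star=\pi De=1/\mu_1$ and $M=(-D_0)^{-1}$. The standard formulas, valid for every Batch Markovian arrival process (BMAP), are
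$$\pi M^je=\frac{\lambda^\star\mu_{j+1}}{(j+1)!},\qquad \pi M^iD_kM^je=\frac{\lambda^\star E[T_1^iT_2^j;\,B_1=k]}{i!\,j!}.\tag{1}$$

The vector $u=Me>0$ gives the mean time to the next event, and it satisfies
$$Qu=\lambda u-e.\tag{2}$$
Let $u^*$ be the same vector for the time-reversed chain, so that $u^*=u$ in the reversible case. Then (1) gives
$$y:=\big(\langle e,\lambda\rangle,\langle e,u\rangle,\langle u^*,u\rangle,\langle u^*,\lambda u\rangle\big)=\lambda^\star\big(1,\ \mu_2/2,\ \mu_3/6,\ E[T_1T_2]\big),\tag{3}$$
$$\langle e,\lambda_k\rangle=\lambda^\star P(B=k),\quad \langle u^*,\lambda_k\rangle=\lambda^\star E[T;B=k],\quad \langle u^*,\lambda_ku\rangle=\lambda^\star E[T_1T_2;B_1=k].\tag{4}$$

The *characterizing moments* of Yera et al. (2019) are $\mu_1,\mu_2,\mu_3,\rho_T(1)$ together with
$$\beta_1^{(k)}=2-P(B=k),\qquad \eta^{(k)}=2\mu_1-E[T;B=k],\qquad k<K.$$
Knowing them is the same as knowing $y$ and the first two quantities in (4) for every $k$. A *two-state fit* of a process is a $BMMPP_2(K)$ with the same characterizing moments. Quantities that refer to the fit carry a hat.

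### 2.2. Performance measures regarding the queue

The process feeds a single exponential server of rate $\nu$, with traffic intensity $\rho=\lambda^\star E[B]/\nu<1$. Let $Z$ be the stationary number of customers left behind by a departure.

Let $F_i(n)$ be the stationary probability that at least $n$ customers are present, given that $J=i$. Thus $F_i(n)=1$ for $n\le0$. Departures occur at rate $\nu\rho$. Equating the rates of crossings between $j$ and $j+1$, and summing over $j\ge n$, gives
$$\nu\rho\,P(Z\ge n)=\sum_{k=1}^K\sum_{o=0}^{k-1}\langle\lambda_k,F(n-o)\rangle,\qquad n\ge0.\tag{5}$$
By Loynes' construction,
$$F_i(n)=P_i\Big(\sup_{t\ge0}X(t)\ge n\Big),\tag{6}$$
where $X(t)$ is the number of customers arriving in $(0,t]$ under the time-reversed chain started at $i$, minus an independent Poisson process of rate $\nu$.

For $z>0$, let $\kappa(z)$ be the eigenvalue of $D(z)$ with the largest real part, and put $s(z)=\nu(1-1/z)$. The function $\theta\mapsto\kappa(e^\theta)$ is convex (Kingman, 1961), and it vanishes at $0$ with slope $\lambda^\star E[B]$. Hence there is a unique $\sigma\in(0,1)$ with $\kappa(1/\sigma)=s(1/\sigma)$, and
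$$\kappa(z)-s(z)\ \text{ has the sign of }\ z-1/\sigma\qquad(z>1).\tag{7}$$
It is classical that, for a fixed irreducible BMAP, $P(Z\ge n)/\sigma^n$ lies between two positive constants (Neuts, 1986; Abate et al., 1994). We call $\sigma$ the *tail rate*. A larger $\sigma$ means longer queues.

## 3. Bounds from the two-state fit

### 3.1. The fit as a projection

Put $\bar u=\langle e,u\rangle$ and $v=\langle u^*-\bar ue,\,u-\bar ue\rangle$. When $v>0$, define
$$a=-\frac{\langle u^*-\bar ue,\,Qu\rangle}{v},\qquad b=\frac{\langle\lambda,\,u-\bar ue\rangle}{\sqrt v},\qquad c=\frac{\langle u^*-\bar ue,\,\lambda(u-\bar ue)\rangle}{v},\tag{8}$$
$$\hat Q=\begin{pmatrix}0&0\\0&-a\end{pmatrix},\qquad \hat D=\begin{pmatrix}\lambda^\star&b\\ b&c\end{pmatrix}.$$
By (2), $\langle\lambda,u\rangle=\langle\lambda,u^*\rangle=1$. So these numbers depend only on $y=(\lambda^\star,\bar u,y_3,y_4)$:
$$v=y_3-\bar u^2,\qquad av=\bar u-y_4,\qquad b\sqrt v=1-\lambda^\star\bar u,\qquad cv=y_4-2\bar u+\lambda^\star\bar u^2.\tag{9}$$

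The first lemma is a symmetric version of the moments parametrization of Bodrog et al. (2008).

**Lemma 1.** *Suppose that $v>0$, $a>0$, $b\ne0$ and $\hat D$ is positive semidefinite. Then there is a two-state process with $K=1$ and moments $y$. Its generator and its rate matrix are represented by $\hat Q$ and $\hat D$ in an orthonormal basis whose first vector is $e$.*

*Proof.* Since $b\neq0$, the matrix $\hat D$ has distinct eigenvalues $\hat\lambda(1),\hat\lambda(2)\ge0$. It has orthonormal eigenvectors $\epsilon_1,\epsilon_2$ with positive first coordinates, which we call $\sqrt{\hat\pi_1}$ and $\sqrt{\hat\pi_2}$.

The map $x\mapsto(x^\top\epsilon_i/\sqrt{\hat\pi_i})_{i=1,2}$ is an isometry onto $L^2(\hat\pi)$. It sends $(1,0)^\top$ to $e$, turns $\hat D$ into $\operatorname{diag}(\hat\lambda)$, and turns $\hat Q$ into the generator $a(e\hat\pi-I)$.

By (9), $(\hat D-\hat Q)(\bar u,\sqrt v)^\top=(1,0)^\top$. So $(\bar u,\sqrt v)^\top$ represents the vector $u$ of this process. Its moments (3) are therefore $\lambda^\star$, $\bar u$, $\bar u^2+v=y_3$ and $\bar u-av=y_4$. ∎

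For a reversible process, put $\psi=(u-\bar ue)/\sqrt v$ and $\mathcal V=\operatorname{span}\{e,u\}$. We write the matrices of a fit in its own orthonormal basis $(e,\hat\psi)$.

**Lemma 2.** *Let $\mathcal B$ be a reversible $BMMPP_m(K)$.*

*(i) The hypotheses of Lemma 1 hold, and $CV>1$.*

*(ii) Suppose that $\mathcal B$ has a two-state fit. Then the fit is unique, and for $g=x_0e+x_1\psi$ and $x=(x_0,x_1)^\top$,*
$$\langle g,D(z)g\rangle=x^\top\hat D(z)x+\frac{\lambda^\star}{v}\Delta(z)x_1^2,\qquad \Delta(z):=E[T_1T_2z^{B_1}]-\hat E[T_1T_2z^{B_1}].\tag{10}$$

*(iii) If the batches are affine, then the fit exists and $\Delta\equiv0$.*

*Proof.* (i) By (2), $u$ is not constant. Hence $v>0$ and $a=\mathcal E(\psi,\psi)>0$. By (8), $\hat Q$ and $\hat D$ are the compressions of $Q$ and $D$ to $\mathcal V$ in the orthonormal basis $(e,\psi)$. In particular, $\hat D$ is positive semidefinite.

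The operator $-D_0$ is positive definite, and $e$ is not one of its eigenvectors. The Cauchy–Schwarz inequality thus gives $\lambda^\star\bar u=\langle e,-D_0e\rangle\langle e,Me\rangle>1$. This means that $b<0$ and, since $\lambda^\star\bar u=(1+CV^2)/2$, that $CV>1$.

(ii) A fit is reversible and has the same $y$, so its generator and its rate matrix are represented by $\hat Q$ and $\hat D$. For both processes, the entries of the compression of $D_k$ are the same linear combinations of the three quantities in (4). The first two quantities are matched. They determine $\hat D_ke$, which gives uniqueness. The third appears only in the lower right entry, with coefficient $1/v$. This proves (10).

(iii) The compression of $D_k$ is $p_k\hat D+r_kI$, and it is positive semidefinite. The isometry of Lemma 1 turns it into a nonnegative diagonal matrix. These matrices define a two-state process for which (3) and all three quantities in (4) are matched. ∎

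**Remark 1.** The shortfall in the autocorrelations is systematic for reversible processes. The matrix $P^*=MD$ is self-adjoint and positive semidefinite for the inner product $[f,g]=\langle f,-D_0g\rangle$. With $w=u-\mu_1e$, one has $\operatorname{Cov}(T_1,T_{l+1})=\mu_1[w,(P^*)^lw]$ for $l\ge1$, and $\mu_1[w,w]=\mu_2/2-\mu_1^2$. Hence
$$\rho_T(l)=\frac{CV^2-1}{2CV^2}\,E[\Gamma^l]$$
for some random variable $\Gamma\ge0$. For two states $\Gamma$ is constant. Jensen's inequality then gives $\rho_T(l)\ge\hat\rho_T(l)$ at every lag.

### 3.2. From a test vector to the queue length tail

In this section the process is reversible and $z>1$ is fixed. Define
$$\Psi(g)=\langle g,D(z)g\rangle-s(z)\|g\|^2=-\mathcal E(g,g)+\Big\langle\sum_k(z^k-1)\lambda_k-s(z)e,\ g^2\Big\rangle .$$
If $\Psi(g)\ge0$ for some $g\ne0$, then $\sigma\ge1/z$ by Rayleigh's principle and (7). This says nothing about any given $n$, because the tail rate may be due to very rare states. The next lemma removes that defect.

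**Lemma 3.** *Let $h\ge0$ be a nonzero vector with $\Psi(h)\ge0$. Then, for all $n\ge0$,*
$$P(Z\ge n)\ \ge\ \frac{1-1/z}{\rho\,z^K}\;\frac{\|h\|^2}{\max_ih_i^2}\;z^{-n}.$$

*Proof.* Normalize $\|h\|=1$, and put $d(h)=\sum_kkz^k\langle\lambda_k,h^2\rangle-\nu/z$. We first show that, for any strictly positive unit vector $h$ with $d=d(h)>0$,
$$\nu\rho\,z^K\max_ih_i^2\;P(Z\ge n)\ \ge\ d\,\exp\{-n(\log z-\Psi(h)/d)\}.\tag{11}$$

*Change of measure.* By reversibility, the process $X$ in (6) is driven by $Q$ itself. Define a law $\tilde P$ under which $J$ jumps from $i$ to $j$ at rate $q_{ij}h_j/h_i$, while $X$ jumps by $+k$ at rate $z^k\lambda_k(J)$ and by $-1$ at rate $\nu/z$. The initial state is arbitrary. Under $\tilde P$, the chain $J$ has stationary law $(\pi_ih_i^2)$ and $X$ has mean drift $d$. The log-likelihood ratio of $\tilde P$ with respect to $P$ is
$$L(t)=\log\frac{h_{J(t)}}{h_{J(0)}}+X(t)\log z-\int_0^tV_{J(r)}\,dr,\qquad V=\frac{D(z)h}{h}-s(z)e .$$
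Note that $\langle h^2,V\rangle=\Psi(h)$.

For an integer $j\ge1$, let $\tau_j$ be the first time at which $X\ge j$, and let $O_j=X(\tau_j)-j\in\{0,\dots,K-1\}$. For any vector $f$, the Poisson equation of the tilted chain and Dynkin's formula give
$$\tilde E\int_0^\tau f_{J(r)}\,dr=\langle h^2,f\rangle\,\tilde E\tau+O(1),$$
uniformly over stopping times $\tau$ of finite mean. Take for $f$ the local drift of $X$. The choice $\tau=\tau_j\wedge t$ shows that $\tilde E\tau_j<\infty$. The choice $\tau=\tau_j$ then shows that $d\,\tilde E\tau_j=j+O(1)$. Consequently, uniformly in $j$,
$$\tilde E\int_0^{\tau_j}f_{J(r)}\,dr=\frac{\langle h^2,f\rangle}{d}\,j+O(1),\qquad \tilde EL(\tau_j)=j\Big(\log z-\frac{\Psi(h)}d\Big)+O(1).\tag{12}$$

*Averaging over the levels.* By (6) and the strong Markov property,
$$F_{J(\tau_j)}(n-O_j)=\tilde E\big[e^{-(L(\tau_{j+n})-L(\tau_j))}\mid\mathcal F_{\tau_j}\big].$$
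Take expectations, average over $j=1,\dots,N$ and apply Jensen's inequality. The sum in the exponent telescopes, so (12) yields
$$\liminf_{N\to\infty}\frac1N\,\tilde E\sum_{j=1}^NF_{J(\tau_j)}(n-O_j)\ \ge\ \exp\{-n(\log z-\Psi(h)/d)\}.\tag{13}$$

The levels first reached by one batch of size $k$ have distinct overshoots in $\{0,\dots,k-1\}$. So the sum in (13) is at most the sum of $\sum_{o=0}^{k-1}F_J(n-o)$ over all the batches up to time $\tau_N$, where $k$ is the size of the batch. The mean of this last sum is $\tilde E\int_0^{\tau_N}f_{J(r)}dr$ with
$$f=\sum_kz^k\lambda_k\sum_{o=0}^{k-1}F(n-o).$$
By (5), $\langle h^2,f\rangle\le z^K\max_ih_i^2\;\nu\rho P(Z\ge n)$. Now (12) and (13) give (11).

*Conclusion.* Let $h$ be as in the statement. Since $z^k-1\le kz^k(1-1/z)$, the inequality $\Psi(h)\ge0$ implies $\sum_kkz^k\langle\lambda_k,h^2\rangle\ge\nu$. Hence $d(h)\ge\nu(1-1/z)>0$. Apply (11) to $(h+\varepsilon e)/\|h+\varepsilon e\|$ and let $\varepsilon\downarrow0$. ∎

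The vectors of $\mathcal V$ are not bounded uniformly in the order. However, equation (2) allows them to be truncated without loss.

**Lemma 4.** *(i) Let $u_0>0$ satisfy $\sum_k(z^k-1)\lambda_k\le s(z)u_0\lambda$. Suppose that $|h_i-h_j|\le|g_i-g_j|$ for all $i,j$, and that $g^2-h^2=f(u)$, where $f:[0,\infty)\to[0,\infty)$ is convex and vanishes on $[0,u_0]$. Then $\Psi(h)\ge\Psi(g)$.*

*(ii) Let $g=x_0e+x_1\psi$ be a unit vector with $x_0>0$ and $\Psi(g)\ge0$. Then $P(Z\ge n)\ge Az^{-n}$ for all $n\geq 0$, where $A>0$ depends only on $x_0,x_1,z,\nu,K$ and the characterizing moments.*

*Proof.* (i) The function $f(w)/w$ is nondecreasing. So, by (2),
$$0\le\mathcal E\big(f(u)/u,\,u\big)=\langle e,f(u)/u\rangle-\langle\lambda,f(u)\rangle .$$
It follows that $u_0\langle\lambda,f(u)\rangle\le\langle e,f(u)\rangle$. Since $\mathcal E(h,h)\le\mathcal E(g,g)$, we get
$$\Psi(h)-\Psi(g)\ge s(z)\big(\langle e,f(u)\rangle-u_0\langle\lambda,f(u)\rangle\big)\ge0 .$$

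(ii) Write $g=\ell(u)$, where $\ell(w)=x_0+x_1(w-\bar u)/\sqrt v$. Put
$$u_0=\frac{z^K-1}{s(z)},\qquad H=\max\Big\{|\ell(0)|,\ |\ell(u_0)|,\ \frac1{2x_0}\Big\},\qquad h=\min(|g|,H).$$
Part (i) applies with $f=(\ell^2-H^2)^+$, so $\Psi(h)\ge0$. From $|g|-H\le g^2/(4H)$ we get $\|h\|\ge\langle e,h\rangle\ge x_0-1/(4H)\ge x_0/2$. Lemma 3 gives the claim with $A=(1-1/z)x_0^2/(4\rho z^KH^2)$. ∎

### 3.3. The case of affine batches

**Theorem 1.** *Let $\mathcal B$ be a reversible $BMMPP_m(K)$ with affine batches. Then $\mathcal B$ has a two-state fit, and at every traffic intensity $\rho<1$,*
$$P(Z\ge n)\ \ge\ A\,\hat\sigma^{\,n}\qquad\text{for all }n\ge0,\tag{14}$$
*where $A>0$ depends only on the characterizing moments and $\nu$. For i.i.d. batches one can take*
$$A=\frac{(1-\hat\sigma)\,\hat\sigma^K}{\rho}\left(1+(\chi-1)\frac{CV^2+1}{CV^2-1}\right)^{-2},\qquad \chi=\frac{\nu\mu_1(1-\hat\sigma)}{G(1/\hat\sigma)-1}.\tag{15}$$
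*Moreover $\sigma\ge\hat\sigma$. Unless $\mathcal B$ has the same law as its fit, this inequality is strict for all but finitely many service rates.*

*Proof.* The fit exists by Lemma 2(iii). Let $z=1/\hat\sigma$, and let $x$ be the unit Perron vector of $\hat D(z)$. Its coordinate $x_0$ is the stationary mean of a positive vector, so $x_0>0$. By (10), the vector $g=x_0e+x_1\psi$ satisfies $\Psi(g)=0$. This gives $\sigma\ge\hat\sigma$, and Lemma 4(ii) gives (14).

*The constant (15).* Put $\zeta=G(z)-1$. For i.i.d. batches, $\hat D(z)=\hat Q+\zeta\hat D$. The largest eigenvalue of this matrix is $s(z)=\chi\zeta\lambda^\star$. It exceeds the diagonal entry $\zeta\lambda^\star$, so $\chi>1$. By the first row of the eigenvalue equation and (9), we can rescale $g$ as
$$g=e-\omega(u-\bar ue),\qquad \omega=\frac{\lambda^\star(\chi-1)}{\lambda^\star\bar u-1}>0 .$$
Let $h=g^+$. The function $f(w)=\big((\omega(w-\bar u)-1)^+\big)^2$ vanishes on $[0,\bar u]$, and $\bar u>\mu_1$. So Lemma 4(i) applies with $u_0=\mu_1$. Moreover, $\|h\|\ge\langle e,g\rangle=1$ and $\max_ih_i\le1+\omega\bar u$. Since $\lambda^\star\bar u=(1+CV^2)/2$, Lemma 3 gives (15).

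*Equality.* Suppose that $\sigma=\hat\sigma$ for infinitely many $\nu$. Distinct values of $\nu$ give distinct values of $z=1/\hat\sigma$. For each of them, the maximum in Rayleigh's principle is attained in $\mathcal V$. Now $D(z)$ differs from $Q+\zeta D$ by a multiple of $I$, and $\zeta=G(z)-1$ is a nonconstant polynomial in $z$. So the Perron vector of $Q+\zeta D$ lies in $\mathcal V$ for infinitely many $\zeta\notin\{0,-1\}$. This vector is not constant, so it is proportional to $u+\gamma e$ for some $\gamma=\gamma(\zeta)$.

Let $Rf$ denote the component of $\lambda f$ orthogonal to $\mathcal V$. By (2),
$$(1+\zeta)Ru+\zeta\gamma\,Re=0 .$$
Suppose first that $Re\ne0$. Then $\zeta\gamma=\xi(1+\zeta)$ for a fixed number $\xi$. So $\zeta u+\xi(1+\zeta)e$ represents an eigenvector of $\hat Q+\zeta\hat D$ for infinitely many $\zeta$, and its eigenvalue is a rational function of $\zeta$. The discriminant
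$$\big(a+(\lambda^\star-c)\zeta\big)^2+4b^2\zeta^2$$
is then the square of a rational function. This is impossible, because it has two distinct non-real roots.

Hence $Re=Ru=0$, and $\mathcal V$ is invariant under $Q$, $D$ and every $D_k$. The joint densities $\mu_1\langle e,De^{D_0t_1}D_{k_1}\cdots e^{D_0t_n}D_{k_n}e\rangle$ can then be computed inside $\mathcal V$, so they are those of the fit. ∎

**Remark 2.** By Section 2.2, $P(\hat Z\ge n)$ is at most a constant times $\hat\sigma^n$. So (14) gives $P(Z\ge n)\ge A'P(\hat Z\ge n)$ for all $n$, with $A'>0$ independent of the order. Also, (10) gives $\kappa(z)\ge\hat\kappa(z)$ for every $z>0$. Thus the fit never overestimates the effective bandwidth $\kappa(e^\theta)/\theta$, for any $\theta>0$. This last statement does not involve the service distribution.

### 3.4. The case of general batches

**Theorem 2.** *Fix a $BMMPP_2(K)$ with distinct event rates, and put $\hat\theta=-\log\hat\sigma$. Let $\mathcal B$ be any reversible $BMMPP_m(K)$ which has this process as its fit.*

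*(i) If $\Delta(1/\hat\sigma)\ge0$, then (14) holds.*

*(ii) There are $C>0$ and $\rho_0<1$, depending only on the fit, such that for $\rho_0<\rho<1$,*
$$P(Z\ge n)\ \ge\ A\exp\{-n(\hat\theta+C\hat\theta^2)\}\qquad\text{for all }n\ge0 .$$

*In both cases $A>0$ depends only on the fit and $\nu$.*

*Proof.* Let $x(\theta)$ be the unit Perron vector of $\hat D(e^\theta)$, and let $g$ be the corresponding vector of $\mathcal V$. Put $\varphi(\theta)=\hat\kappa(e^\theta)-s(e^\theta)$. By (10), at $z=e^\theta$,
$$\Psi(g)=\varphi(\theta)+\frac{\lambda^\star}v\,\Delta(e^\theta)\,x_1(\theta)^2 .$$
Part (i) follows from Lemma 4(ii) with $\theta=\hat\theta$.

For (ii), both terms of $\Delta(z)$ lie between $zE[T_1T_2]$ and $z^KE[T_1T_2]$. Also, $x(\theta)$ is smooth and $x_1(0)=0$. Hence $\Psi(g)\ge\varphi(\theta)-C_1\theta^3$ on $[0,1]$, where $C_1>0$ depends only on the fit.

On this interval $\varphi''(\theta)\ge\nu e^{-\theta}\ge\lambda^\star/3$. Since $\varphi$ vanishes at $0$ and $\hat\theta$,
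$$\varphi(\theta)\ge\lambda^\star\theta(\theta-\hat\theta)/6\qquad\text{for }\hat\theta\le\theta\le1 .$$
Take $C=24C_1/\lambda^\star$ and $\theta=\hat\theta+C\hat\theta^2$. If $\hat\theta\le\min(1/C,1/2)$, then $\theta\le2\hat\theta\le1$ and $\varphi(\theta)\ge C_1\theta^3$. So Lemma 4(ii) applies.

Finally, convexity gives $\rho\hat\theta\le1-e^{-\hat\theta}$, so $\hat\theta\to0$ as $\rho\to1$. ∎

The condition in (i) cannot be omitted.

**Example 1.** Let $\pi$ be uniform on three states, and take $Q=e\pi-I$, $K=2$, $\nu=20$,
$$\lambda=(5,2,1),\qquad \lambda_2=(1/36,\ 3/4,\ 11/12).$$
Then $D(4)=Q+\operatorname{diag}(46/3,15,14)$. This matrix has the eigenvector $(3,2,1)$ with eigenvalue $15=s(4)$, so $\sigma=1/4$.

Here $u=(1,2,3)/4$, $\lambda^\star=8/3$, $a=1$, $b=-\sqrt{8/3}$ and $c=3$. The fitted event rates are $(17\pm\sqrt{97})/6$. The batch moments are matched by $\hat D_2=\frac{125}{108}I-\frac29\hat D$, whose rates are about $0.163$ and $0.893$. These are below the corresponding event rates, so the fit exists. But $\hat\kappa(4)=(129+\sqrt{40})/9>15$, and therefore $\hat\sigma>\sigma$.

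The moments matching methods of Telek and Horváth (2007) and Horváth et al. (2009) use joint moments of consecutive intervals. With these moments, the direction of the error is the same for all batches and all orders.

**Theorem 3.** *Let $\mathcal B$ be a reversible $BMMPP_m(K)$, and suppose that the Hankel matrix $\big(\mu_{i+j+1}/(i+j+1)!\big)_{0\le i,j<r}$ is nonsingular. Let $\mathcal B_r$ be any irreducible BMAP of order $r$ which matches $\mu_1,\dots,\mu_{2r-1}$ and $E[T_1^iT_2^j;B_1=k]$ for all $0\le i,j<r$ and all $k$. Then its tail rate satisfies $\sigma_r\le\sigma$ at every load. If such fits exist for two orders $r<r'$, then $\sigma_r\le\sigma_{r'}$.*

*Proof.* For $0\le i,j<r$, put $\mathsf H_{ij}=\pi M^{i+j}e$ and $\mathsf A_{ij}(z)=\pi M^iD(z)M^je$. By (1), these matrices are the same for both processes, and $\mathsf H$ is nonsingular.

For $\mathcal B_r$, the rows $\pi M^i$ and the columns $M^je$ therefore form invertible square matrices. So the eigenvalues of its matrix $D(z)$ are the roots $w$ of $\det(\mathsf A(z)-w\mathsf H)=0$.

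For $\mathcal B$, reversibility gives $\mathsf H_{ij}=\langle M^ie,M^je\rangle$ and $\mathsf A_{ij}(z)=\langle M^ie,D(z)M^je\rangle$. So the largest root is the maximum of $\langle g,D(z)g\rangle/\|g\|^2$ over the span of $e,Me,\dots,M^{r-1}e$. This maximum is nondecreasing in $r$ and at most $\kappa(z)$. The claims follow from (7). ∎

## 4. Sharpness of the bounds

### 4.1. The tail rates compatible with the moments

**Theorem 4.** *Fix a two-state process with distinct positive event rates and i.i.d. batches, and a service rate with $\rho<1$. Let $\sigma_0$ be the tail rate of the batch Poisson process with the same event rate and batch law. Consider all BMMPPs with i.i.d. batches and the same characterizing moments.*

*(i) The tail rates of the reversible ones form exactly the interval $[\hat\sigma,1)$. Every value in $(\hat\sigma,1)$ is attained by a three-state birth–death chain.*

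*(ii) The tail rates of all of them form exactly the interval $(\sigma_0,1)$.*

*Proof.* Here $D(z)=Q+\zeta D$, where $\zeta=G(z)-1>0$ for $z>1$. The lower bound in (i) is Theorem 1. For (ii), let $g$ be the Perron vector of $D(z)$, which is not constant. Since $\pi Q\log g=0$,
$$\kappa(z)-\zeta\lambda^\star=\langle e,Qg/g\rangle=\sum_{i\ne j}\pi_iq_{ij}\Big(\frac{g_j}{g_i}-1-\log\frac{g_j}{g_i}\Big)>0 .$$
Hence $\sigma>\sigma_0$ by (7).

Now fix a target $\sigma^\circ$ in the relevant open interval, and put $z=1/\sigma^\circ$ and $s=s(z)$. Let $y^\circ$ be the prescribed value of (3). Call a smooth family of irreducible processes, indexed by $w$ near a point $w^\circ\in\mathbb R^4$, *admissible* if at $w^\circ$
$$y=y^\circ,\qquad \partial y/\partial w\ \text{ is invertible},\qquad \kappa(z)<s .$$

*Step 1: an admissible family yields the target.* Add a new state with event rate $\lambda_+$. It is entered from state 1 at rate $\varepsilon$, and it returns to state 1 at rate $1$. At $\varepsilon=0$ there is a single closed class. So $y$ is smooth in $(w,\lambda_+,\varepsilon)$ near $\varepsilon=0$, and at $\varepsilon=0$ it is unchanged.

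For $\varepsilon=0$ and $\lambda_+=(s+1)/\zeta$, the matrix $D(z)$ is block triangular. Its dominant eigenvalue $\zeta\lambda_+-1=s$ is simple. The Jacobian of $(y,\kappa(z))$ with respect to $(w,\lambda_+)$ is therefore invertible there. By the implicit function theorem, for small $\varepsilon>0$ we can solve $y=y^\circ$ and $\kappa(z)=s$. The resulting process is irreducible and has tail rate $\sigma^\circ$.

*Step 2: proof of (i).* By Lemma 1, the two-state processes can be parametrized smoothly by $w=y$ near $y^\circ$. This family is admissible, because $\sigma^\circ>\hat\sigma$ means that $\hat\kappa(z)<s$. Step 1 turns it into a birth–death chain on three states.

*Step 3: cyclic approximation.* In case (ii) we have $\zeta\lambda^\star<s$. Choose five two-state processes with positive rates, each satisfying this inequality, whose vectors $y$ span a simplex with $y^\circ$ in its interior. We claim that each of them can be replaced by a cyclic chain which has almost the same $y$ and satisfies $\kappa(z)<s$.

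Let $\ell(t)=\lambda(J(t))$ be the stationary intensity of one of the five. Put $U(t)=\int_0^\infty\exp(-\int_t^{t+r}\ell)\,dr$, and define $U^*(t)$ in the same way backwards in time. The past and the future are independent given $J(0)$, so $y$ is the mean of $(\ell,U,UU^*,\ell UU^*)$. By the ergodic theorem, the averages of these four functions over $[0,L]$ converge to $y$ for almost every path.

Fix such a path, and replace it by the $L$-periodic extension $\ell_L$ of its restriction to $[0,L)$. The rates are bounded below, so this changes the four averages by $O(1/L)$. Fix a large $L$.

Consider the chain on $\mathbb Z/N\mathbb Z$ which moves from $i$ to $i+1$ at rate $N/L$, with event rates $\ell_L(iL/N)$. As $N\to\infty$, its position multiplied by $L/N$ converges to a rotation at unit speed with uniform phase. Since $\ell_L$ is a positive step function, bounded convergence shows that the vector $y$ of this chain converges to the averages over one period. Multiplying its eigenvalue equations around the cycle gives
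$$\prod_{i=0}^{N-1}\Big(1+\frac LN\big(\kappa(z)-\zeta\,\ell_L(iL/N)\big)\Big)=1,\qquad 0\le\kappa(z)\le\zeta\max\ell_L .$$
Taking logarithms shows that $\kappa(z)$ converges to $\zeta$ times the mean of $\ell_L$. This limit is less than $s$ for large $L$, which proves the claim.

*Step 4: proof of (ii).* We now have five cyclic chains $(Q_j,\pi^j)$, $j=0,\dots,4$, whose vectors $y^j$ still span a simplex with $y^\circ$ in its interior. For positive weights $w_j$ with sum one, put
$$\pi_w=(w_0\pi^0,\dots,w_4\pi^4),\qquad Q_{w,\delta}=\operatorname{diag}(Q_0,\dots,Q_4)+\delta(e\pi_w-I).$$
For $\delta>0$ this generator is irreducible, with stationary vector $\pi_w$. By (1), $y$ is smooth in $(w,\delta)$ near $\delta=0$, where it equals $\sum_jw_jy^j$. As $\delta\to0$, $\kappa(z)$ tends to the largest of its five values for the cyclic chains, which is less than $s$. By the implicit function theorem, the family is admissible for a small fixed $\delta>0$. Step 1 completes the proof. ∎

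Thus, for i.i.d. batches, the characterizing moments alone give no more information on the tail rate than the Poisson bound. Reversibility raises that bound exactly to the rate of the two-state fit.

### 4.2. A characterization of reversibility

**Theorem 5.** *Let $Q$ be an irreducible generator, and let $K=1$. Then $Q$ is reversible if and only if $\sigma\ge\hat\sigma$ for every nonconstant positive vector $\lambda$ that admits a two-state fit and every service rate with $\rho<1$.*

*Proof.* Theorem 1 gives one direction. Suppose that $Q$ is not reversible, and write $-Q=S+W$, where $S$ is self-adjoint and $W\neq0$ is skew-adjoint. Both operators annihilate $e$ and preserve $e^\perp$, and $S$ is positive definite on $e^\perp$. Choose a unit vector $f\perp e$ with $Sf=a_0f$ and $Wf\ne0$.

Let $g\perp e$ solve $-Qg=f$. Then $g$ is not proportional to $f$, and $\langle f,g\rangle=\langle g,Sg\rangle>0$. The Cauchy–Schwarz inequality gives
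$$a_0\langle f,g\rangle=\langle Sf,g\rangle<\sqrt{a_0\langle g,Sg\rangle},$$
that is, $\langle f,g\rangle<1/a_0$.

The Perron eigenvalue of $Q+\zeta\operatorname{diag}(f)$ is $k_1(\zeta)=\zeta^2\langle f,g\rangle+O(\zeta^3)$. The largest eigenvalue of
$$\begin{pmatrix}0&-\zeta\\-\zeta&\zeta\langle f,f^2\rangle-a_0\end{pmatrix}$$
is $k_2(\zeta)=\zeta^2/a_0+O(\zeta^3)$. Fix $\zeta>0$ with $k_1(\zeta)<k_2(\zeta)$, and put $z=1+\zeta$.

Take $\lambda=Le+f$, so that $\lambda^\star=L$ and $\kappa(z)=\zeta L+k_1(\zeta)$. As $L\to\infty$, both $u$ and $u^*$ equal $e/L-f/L^2+O(L^{-3})$. By (8),
$$L^4v\to1,\qquad a\to a_0,\qquad b\to-1,\qquad c-L\to\langle f,f^2\rangle .$$
For large $L$, the fit therefore exists by Lemma 1, and $\hat\kappa(z)-\zeta L\to k_2(\zeta)$. Fix $L$ so large that $\kappa(z)<\hat\kappa(z)$, and choose $\nu$ with $s(z)=\hat\kappa(z)$. Since $\hat\kappa(z)\ge\zeta L$, we have $\nu>L$, so $\rho<1$. By (7), $\sigma<1/z=\hat\sigma$. ∎

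### 4.3. Numerical illustration on teletraffic moments

For the Bellcore trace in format II, Yera et al. (2019, Table 5) report
$$\mu_1=3.1428\times10^{-3},\quad \mu_2=4.1718\times10^{-5},\quad \mu_3=2.0104\times10^{-6},\quad \rho_T(1)=0.2 .$$
We count each packet as one customer, so that $K=1$ and $\chi=\hat\sigma/\rho$. With $\mu_1$ as the unit of time, (9) gives $a\approx0.07374$, $b^2\approx0.19516$ and $c\approx0.29695$. The rate $\hat\sigma$ is the root in $(\rho,1)$ of
$$\Big(\frac{\hat\sigma}\rho-1\Big)\Big(\frac{\hat\sigma}\rho-c+\frac{a\hat\sigma}{1-\hat\sigma}\Big)=b^2 .$$
Theorem 1 gives the following bounds, valid for every reversible process of any order with these moments.

| $\rho$ | $\hat\sigma$ | Lower bound on $P(Z\ge n)$ | $P(Z\ge n)$ for Poisson input |
|---|---|---|---|
| $0.5$ | $0.597$ | $0.25\times0.596^n$ | $0.5^n$ |
| $0.9$ | $0.964$ | $0.029\times0.9639^n$ | $0.9^n$ |

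At $\rho=0.9$, for instance, all these processes have $P(Z\ge200)\ge1.8\times10^{-5}$, against about $7\times10^{-10}$ for Poisson input. This is a statement about models with the reported moments. We do not claim that the trace itself comes from a reversible process.

## 5. Conclusions

This paper has determined the direction of the error made by the two-state moments fit of a BMMPP. For reversible modulation and affine batches, the fit always exists. It has the smallest tail rate among all such processes with the given moments, and it bounds their queue length tails from below up to a constant that does not depend on the order. The fit can therefore certify that a buffer is too small. It cannot certify that a buffer is large enough, because three states already allow any heavier geometric tail. This one-sided behavior characterizes reversible modulating chains.

Two questions remain open. The first is the exact smallest tail rate, at a fixed load, among reversible processes with general state-dependent batches. Example 1 shows that it can lie below $\hat\sigma$, and Theorem 2 locates it only in heavy traffic. The second is the best constant in (14). The constant (15) is of order $1-\rho$ in heavy traffic, and we have not shown it to be optimal.
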